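# A short proof of the Bonnans–Silva expansion for interior penalties in semilinear elliptic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans and Silva studied interior penalty approximations of a semilinear elliptic control problem with nonnegative controls. Near a local solution satisfying strict complementarity and a second order sufficient condition, they showed that the localized penalized problem has a unique solution for small penalty parameters, and they expanded its state and adjoint state. We give a simpler proof of this theorem, for all the penalties they allow. It needs no a priori pointwise bounds on the penalized controls, no multiplier for the localization, no quadratic growth theory and no restoration theorem.

## 1. Preliminaries

Let $\Omega\subset\mathbb R^n$ be a bounded domain of class $C^2$ and let $\max\{1,n/2\}<s<\infty$. We study

$$
(\mathcal{CP}_0^s)\qquad \operatorname{Min}\ J_0(u):=\tfrac12\int_\Omega (y_u-\bar y)^2+\tfrac N2\int_\Omega u^2\quad\text{over } u\in\mathcal U^s_+:=L^s(\Omega;\mathbb R_+).
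$$

The state $y_u$ and the adjoint state $p_u$ lie in $\mathcal Y^s:=W^{2,s}\cap W^{1,s}_0$ and solve

$$
-\Delta y_u+\phi(y_u)=f+u,\qquad -\Delta p_u+\phi'(y_u)p_u=y_u-\bar y. \tag{1}
$$

The data are $N>0$, $f\in L^s$, $\bar y\in C^2(\bar\Omega)$, and $\phi\in C^2(\mathbb R)$ with $0\le\phi'\le L$. We write $\xi_u:=(y_u,p_u)$, an element of $X:=\mathcal Y^s\times\mathcal Y^s$, whose norm is denoted $\|\cdot\|_{2,s}$. Throughout, $u_0$ is a local solution of $(\mathcal{CP}_0^s)$ in the $L^s$ sense, and $\xi_0=(y_0,p_0):=\xi_{u_0}$.

We use the following textbook facts about (1); see [6, Chapters 7–9] and [9, Chapter 4].

- The space $\mathcal Y^s$ embeds in $H^1_0$, and compactly in $C(\bar\Omega)$.
- For measurable $a$ with $0\le a\le L$, the operator $-\Delta+a:\mathcal Y^s\to L^s$ is an isomorphism. Its inverse is bounded uniformly in $a$, since $|(-\Delta+a)^{-1}v|\le(-\Delta)^{-1}|v|$.
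- System (1) has exactly one solution for each $u\in L^s$. The function $G(u):=\frac12\|y_u-\bar y\|_2^2$ is $C^2$ on $L^s$, with $DG(u)v=\int_\Omega p_uv$.

**Lemma 1.** *If $u_k\rightharpoonup u$ weakly in $L^s$, then $\xi_{u_k}\to\xi_u$ uniformly.*

*Proof.* We have $(-\Delta+a_k)(y_{u_k}-y_u)=u_k-u$ for some $0\le a_k\le L$. Hence $y_{u_k}$, and then $p_{u_k}$, are bounded in $\mathcal Y^s$. Every subsequence of $\xi_{u_k}$ therefore has a further subsequence converging weakly in $X$ and uniformly. The limit solves (1), so it is $\xi_u$. ∎

**Earlier work.** Theorem 7 below is the main result of Bonnans and Silva [2, Theorem 9]. Their full account is [3], and a linear-quadratic precursor for ordinary differential equations is [1]. The argument laid out in [2] bounds the penalized controls pointwise from both sides, derives a multiplier rule for the localizing ball, and removes the multiplier by proving strong convergence in $L^s$. It also uses polyhedricity to obtain quadratic growth, and a restoration theorem to solve the perturbed optimality system.

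Here Lemma 3 and Proposition 4 replace these five steps. The key observation is that weak convergence of the penalized controls already puts the pointwise minimizer of the Hamiltonian inside the ball. Once there, it must equal the penalized control.

We keep from [2] the mapping $F$ and its two properties in Lemmas 5 and 6, which we prove in full. The descent direction in Lemma 3 is that of the generalized conditional gradient method [8, 4]. Pointwise elimination of the control in barrier methods appears in [10], and the use of two different norms in Lemma 6 is familiar from semismooth Newton methods [7]. For the principle that second order conditions isolate stationary points, see [5].

## 2. The penalized problem

Fix a convex function $\ell\in C^2(0,\infty)$ with

$$
\ell'(\sigma)\to-\infty\quad\text{and}\quad \ell''(\sigma)/\ell'(\sigma)\to-\infty\qquad\text{as }\sigma\downarrow0, \tag{2}
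$$

and set $\ell(0):=\ell(0^+)\in(-\infty,+\infty]$. The growth condition on $\ell'$ at infinity assumed in [2] will not be needed.

Put $h_0(\sigma):=\frac N2\sigma^2$ and $h_\varepsilon:=h_0+\varepsilon\ell$ for $\varepsilon>0$. On $\mathbb R_+$ these functions are strictly convex and lower semicontinuous. They are bounded below because $\ell$ has an affine minorant. For $b>0$ and $\varepsilon\ge0$, the localized problem is

$$
(\mathcal{CP}_\varepsilon^{b,s})\qquad \operatorname{Min}\ J_\varepsilon(u):=G(u)+\int_\Omega h_\varepsilon(u)\quad\text{over } U_b:=\{u\in\mathcal U_+^s:\ \|u-u_0\|_s\le b\}.
$$

Define

$$
\Pi_\varepsilon(t):=\operatorname*{argmin}_{\sigma\ge0}\,\{h_\varepsilon(\sigma)-Nt\sigma\},\qquad T_\varepsilon u:=\Pi_\varepsilon(-p_u/N).
$$

Thus $\Pi_0(t)=\max\{t,0\}$. For $\varepsilon>0$, the map $\Pi_\varepsilon$ is the inverse of the increasing $C^1$ diffeomorphism $\sigma\mapsto\sigma+\frac\varepsilon N\ell'(\sigma)$ from $(0,\infty)$ onto $\mathbb R$. (The definition printed in [2] has $\varepsilon$ in place of $\varepsilon/N$. The factor $1/N$ is needed to match $J_\varepsilon$.)

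**Lemma 2.** *Each $\Pi_\varepsilon$ is $1$-Lipschitz, and $\Pi_\varepsilon\to\Pi_0$ uniformly on bounded sets as $\varepsilon\downarrow0$. If $t_0\ne0$, then $\Pi_\varepsilon'(t)\to\Pi_0'(t_0)$ as $(t,\varepsilon)\to(t_0,0^+)$.*

*Proof.* For $\varepsilon>0$ and $\sigma=\Pi_\varepsilon(t)$ we have
$$\Pi_\varepsilon'(t)=\big(1+\tfrac\varepsilon N\ell''(\sigma)\big)^{-1}\in(0,1].$$
The increasing maps $\Pi_\varepsilon^{-1}$ tend pointwise to the identity of $(0,\infty)$. Hence $\Pi_\varepsilon\to\Pi_0$ pointwise, and the Lipschitz bound makes the convergence locally uniform.

Now let $(t,\varepsilon)\to(t_0,0^+)$. If $t_0>0$, then $\sigma\to t_0$ and $\frac\varepsilon N\ell''(\sigma)\to0$. If $t_0<0$, then $\sigma\to0$, and (2) gives
$$\tfrac\varepsilon N\ell''(\sigma)=(t-\sigma)\,\ell''(\sigma)/\ell'(\sigma)\to+\infty.\qquad∎$$

The next lemma gives optimality conditions without differentiating the penalty term.

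**Lemma 3.** *Let $\varepsilon\ge0$ and $u\in\mathcal U^s_+$, with $J_\varepsilon(u)<\infty$. If $w:=T_\varepsilon u$ differs from $u$, then $J_\varepsilon(u+t(w-u))<J_\varepsilon(u)$ for all small $t>0$.*

*Proof.* The function $w$ is continuous on $\bar\Omega$, and positive there if $\varepsilon>0$, so $h_\varepsilon(w)$ is bounded. Since $G$ is differentiable and $h_\varepsilon$ is convex,

$$
J_\varepsilon(u+t(w-u))-J_\varepsilon(u)\le t\int_\Omega\Big[\big(h_\varepsilon(w)+p_uw\big)-\big(h_\varepsilon(u)+p_uu\big)\Big]+o(t).
$$

By definition, $w(x)$ is the only minimizer of $\sigma\mapsto h_\varepsilon(\sigma)+p_u(x)\sigma$ on $\mathbb R_+$. So the integrand is negative where $w\neq u$ and zero elsewhere. ∎

In particular, every local solution of $(\mathcal{CP}_0^s)$ is a fixed point of $T_0$. Thus $u_0=\Pi_0(q_0)\in C(\bar\Omega)$, where $q_0:=-p_0/N$.

**Proposition 4.** *Let $b>0$ be such that $u_0$ is the only solution of $(\mathcal{CP}_0^{b,s})$. Then:*

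(i) *Problem $(\mathcal{CP}_\varepsilon^{b,s})$ has a solution for each $\varepsilon>0$.*

(ii) *For any choice of solutions $u_\varepsilon$, we have $\xi_{u_\varepsilon}\to\xi_0$ uniformly as $\varepsilon\downarrow0$.*

(iii) *For all small $\varepsilon>0$, every solution is a fixed point of $T_\varepsilon$.*

*Proof.* (i) The set $U_b$ is weakly compact. For $\varepsilon\ge0$, the function $J_\varepsilon$ is weakly sequentially lower semicontinuous on it. Indeed, Lemma 1 handles $G$, while $u\mapsto\int_\Omega h_\varepsilon(u)$ is convex and, by Fatou's lemma, lower semicontinuous. Finally, $J_\varepsilon$ is finite at $u_0+\tau$, which lies in $U_b$ for small constants $\tau>0$.

(ii) Take any positive $\varepsilon_k\to0$ and any corresponding solutions $u_k$. The affine minorant of $\ell$ gives $\int_\Omega\ell(u)\ge-C$ on $U_b$. Hence

$$
J_0(u_k)-C\varepsilon_k\le J_{\varepsilon_k}(u_k)\le J_0(u_0+\tau)+\varepsilon_k\int_\Omega\ell(u_0+\tau).
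$$

Letting $k\to\infty$ and then $\tau\downarrow0$ shows that each weak cluster point of $(u_k)$ solves $(\mathcal{CP}_0^{b,s})$. So $u_k\rightharpoonup u_0$, and Lemma 1 applies.

(iii) For the same sequences, (ii) and Lemma 2 give

$$
T_{\varepsilon_k}u_k=\Pi_{\varepsilon_k}(-p_{u_k}/N)\longrightarrow\Pi_0(q_0)=u_0\quad\text{uniformly}.
$$

For large $k$, the convex set $U_b$ therefore contains the segment from $u_k$ to $T_{\varepsilon_k}u_k$. As $u_k$ minimizes $J_{\varepsilon_k}$ on $U_b$, Lemma 3 forces $u_k=T_{\varepsilon_k}u_k$. The sequences were arbitrary, so (iii) follows. ∎

## 3. Asymptotic expansion and error estimates

Set
$$\Lambda:=-\Delta+\phi'(y_0),\qquad \kappa:=1-p_0\phi''(y_0),\qquad \chi:=\mathbf 1_{\{p_0<0\}}.$$
For $v\in L^2$, let $z_v\in H_0^1$ solve $\Lambda z_v=v$. The Hessian of $J_0$ and the critical cone at $u_0$ are

$$
Q(v):=D^2J_0(u_0)(v,v)=\int_\Omega\big(Nv^2+\kappa z_v^2\big),
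$$

$$
C(u_0):=\Big\{v\in L^2:\ v\ge0\text{ a.e. on }\{u_0=0\},\ \int_\Omega(Nu_0+p_0)v\le0\Big\}.
$$

We impose the two hypotheses of [2], at the point $u_0$ only.

**(H1)** The set $\{x\in\Omega:p_0(x)=0\}$ has measure zero.

**(H2)** For some $\alpha>0$, we have $Q(v)\ge\alpha\|v\|_2^2$ on $C(u_0)$.

Since $\{u_0=0\}=\{p_0\ge0\}$ and $Nu_0+p_0=\max\{p_0,0\}$, hypothesis (H1) makes $C(u_0)$ the linear space $\{v\in L^2:v=\chi v\}$.

Define $F:X\times\mathbb R_+\to L^s\times L^s$ and the linear map $A:X\to L^s\times L^s$ by

$$
F(y,p,\varepsilon):=\begin{pmatrix}\Delta y+\Pi_\varepsilon(-p/N)+f-\phi(y)\\ \Delta p+y-\bar y-\phi'(y)p\end{pmatrix},\qquad
A(z,\mu):=\begin{pmatrix}-\Lambda z-\chi\mu/N\\ -\Lambda\mu+\kappa z\end{pmatrix}.
$$

By (1), every fixed point $u$ of $T_\varepsilon$ satisfies $F(\xi_u,\varepsilon)=0$. Also,

$$
F(\xi_0,\varepsilon)=(\delta\Pi(\varepsilon),0),\qquad\text{where }\ \delta\Pi(\varepsilon):=\Pi_\varepsilon(q_0)-\Pi_0(q_0)\in C(\bar\Omega). \tag{3}
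$$

For $\delta\in L^\infty$, consider the quadratic problem

$$
(\mathcal{QP}_{\delta,0})\qquad\operatorname{Min}\ \tfrac12\int_\Omega\big(Nv^2+\kappa z_{v+\delta}^2\big)\quad\text{over }v\in C(u_0).
$$

In this problem the state of $v$ is $z=z_{v+\delta}$, and its adjoint state is the solution $\mu\in H_0^1$ of $\Lambda\mu=\kappa z$.

**Lemma 5.** *Under (H1) and (H2), the map $A$ is an isomorphism. For $\delta\in L^\infty$, problem $(\mathcal{QP}_{\delta,0})$ has exactly one solution, whose state and adjoint state form the pair $-A^{-1}(\delta,0)$.*

*Proof.* Suppose that $A(z,\mu)=-(\delta,0)$, and put $v:=-\chi\mu/N\in C(u_0)$. Then $z=z_{v+\delta}$ and $\Lambda\mu=\kappa z$. By the symmetry of $\Lambda$,

$$
\int_\Omega(Nvw+\kappa zz_w)=\int_\Omega(Nv+\mu)w=0\qquad\text{for all }w\in C(u_0). \tag{4}
$$

If $\delta=0$, the choice $w=v$ gives $Q(v)=0$. Then $v=0$ by (H2), and so $z=\mu=0$. Thus $A$ is injective. It differs from the isomorphism $\Delta:X\to L^s\times L^s$ by a compact operator, so it is an isomorphism by the Fredholm alternative.

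For general $\delta$, identity (4) shows that the cost of $v+w$ exceeds that of $v$ by exactly $\frac12Q(w)$. This is positive for all $w\in C(u_0)\setminus\{0\}$. ∎

Write $V_\rho:=\{\xi\in X:\|\xi-\xi_0\|_\infty\le\rho\}$.

**Lemma 6.** *Under (H1), there is a function $c$ on $(0,1]$, with $c(\rho)\to0$ as $\rho\downarrow0$, such that*

$$
\|F(\xi,\varepsilon)-F(\xi',\varepsilon)-A(\xi-\xi')\|_s\le c(\rho)\|\xi-\xi'\|_\infty \tag{5}
$$

*for all $\xi,\xi'\in V_\rho$ and $0\le\varepsilon\le\rho$. In particular, $A=D_{(y,p)}F(y_0,p_0,0)$.*

*Proof.* We have $F(\xi,\varepsilon)=\Delta\xi+g_\varepsilon(\xi)+(f,-\bar y)$, where
$$g_\varepsilon(y,p):=\big(\Pi_\varepsilon(-p/N)-\phi(y),\ y-\phi'(y)p\big)$$
is $C^1$ on $\mathbb R^2$ for $\varepsilon>0$. On the open set $\{p_0\neq0\}$, which has full measure by (H1), we have $A=\Delta+Dg_0(\xi_0(x))$. For $x$ in this set, let

$$
m_\rho(x):=\sup\big\{|Dg_\varepsilon(\xi_0(x)+\eta)-Dg_0(\xi_0(x))|:\ \eta\in\mathbb R^2,\ |\eta|\le\rho,\ 0<\varepsilon\le\rho\big\}.
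$$

Each $m_\rho$ is lower semicontinuous, hence measurable. By Lemma 2 and because $\phi\in C^2$, these functions are uniformly bounded and tend to $0$ pointwise as $\rho\downarrow0$. Dominated convergence gives $c(\rho):=\|m_\rho\|_s\to0$.

For $\varepsilon>0$, the mean value inequality in $\mathbb R^2$, applied at almost every $x$, yields (5). Letting $\varepsilon\downarrow0$ gives the case $\varepsilon=0$. ∎

**Theorem 7 (Bonnans–Silva).** *Let $u_0$ be a local solution of $(\mathcal{CP}_0^s)$ satisfying (H1) and (H2), and let $\ell$ be as in Section 2. For some $\bar b,\bar\varepsilon>0$, each problem $(\mathcal{CP}_\varepsilon^{\bar b,s})$ with $0\le\varepsilon\le\bar\varepsilon$ has exactly one solution $u_\varepsilon$. Its state and adjoint state satisfy*

$$
\begin{pmatrix}y_\varepsilon\\p_\varepsilon\end{pmatrix}=\begin{pmatrix}y_0\\p_0\end{pmatrix}+\zeta_\varepsilon+r(\varepsilon),\qquad \zeta_\varepsilon:=-D_{(y,p)}F(y_0,p_0,0)^{-1}F(y_0,p_0,\varepsilon), \tag{6}
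$$

*with $\|r(\varepsilon)\|_{2,s}=o(\|F(y_0,p_0,\varepsilon)\|_s)$ as $\varepsilon\downarrow0$. The pair $\zeta_\varepsilon$ consists of the state and adjoint state of the unique solution of $(\mathcal{QP}_{\delta\Pi(\varepsilon),0})$.*

Formula (3) of [2] is printed without the minus sign in $\zeta_\varepsilon$. The sign in (6) agrees with the abstract formula (2) of [2] and with the description of $\zeta_\varepsilon$ by the quadratic problem.

*Proof.* **Existence and uniqueness.** By Lemma 5, there is $M$ with $\|\xi\|_\infty\le M\|A\xi\|_s$ on $X$. Fix $\rho$ with $Mc(\rho)<1$. By (5), the map $F(\cdot,\varepsilon)$ is injective on $V_\rho$ for $0\le\varepsilon\le\rho$.

Choose $\bar b$ so small that $u_0$ minimizes $J_0$ on $U_{2\bar b}$ and, by Lemma 1, $\xi_u\in V_\rho$ for all $u\in U_{\bar b}$. A fixed point $u$ of $T_\varepsilon$ satisfies $F(\xi_u,\varepsilon)=0$ and is determined by $\xi_u$. Consequently,

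$$
T_\varepsilon\text{ has at most one fixed point in }U_{\bar b}\quad\text{for }0\le\varepsilon\le\rho. \tag{7}
$$

Any solution of $(\mathcal{CP}_0^{\bar b,s})$ has cost $J_0(u_0)$, so it also minimizes $J_0$ on $U_{2\bar b}$. It is then a local solution of $(\mathcal{CP}_0^s)$, hence a fixed point of $T_0$. By (7) it equals $u_0$.

Proposition 4 now applies. For small $\varepsilon>0$, solutions of $(\mathcal{CP}_\varepsilon^{\bar b,s})$ exist and are fixed points of $T_\varepsilon$, so by (7) there is exactly one. Moreover, $\xi_\varepsilon:=(y_\varepsilon,p_\varepsilon)$ satisfies $F(\xi_\varepsilon,\varepsilon)=0$ and converges uniformly to $\xi_0$.

**Expansion.** Define $r(\varepsilon)$ by (6), so that $Ar(\varepsilon)=A(\xi_\varepsilon-\xi_0)+F(\xi_0,\varepsilon)$. Apply (5) to $\xi_\varepsilon$ and $\xi_0$, with $\rho_\varepsilon:=\max\{\varepsilon,\|\xi_\varepsilon-\xi_0\|_\infty\}\to0$. This gives

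$$
\|Ar(\varepsilon)\|_s\le c(\rho_\varepsilon)\|\zeta_\varepsilon+r(\varepsilon)\|_\infty\le Mc(\rho_\varepsilon)\big(\|F(\xi_0,\varepsilon)\|_s+\|Ar(\varepsilon)\|_s\big).
$$

Since $c(\rho_\varepsilon)\to0$, the last term can be absorbed on the left. As $A^{-1}$ is bounded, we obtain $\|r(\varepsilon)\|_{2,s}=o(\|F(\xi_0,\varepsilon)\|_s)$. The description of $\zeta_\varepsilon$ follows from (3) and Lemma 5. ∎

The error bounds of [2] follow directly.

**Corollary 8 (Error bounds).** *In the setting of Theorem 7, as $\varepsilon\downarrow0$:*

(i) $\|u_\varepsilon-u_0\|_s+\|\xi_\varepsilon-\xi_0\|_{2,s}=O(\|\delta\Pi(\varepsilon)\|_s)$;

(ii) $\|u_\varepsilon-u_0\|_\infty=O(\|\delta\Pi(\varepsilon)\|_\infty)$;

(iii) $|J_0(u_\varepsilon)-J_0(u_0)|=O(\|\delta\Pi(\varepsilon)\|_s)$.

*Proof.* The bound on $\xi_\varepsilon-\xi_0$ comes from (3) and (6). Since $\Pi_\varepsilon$ is $1$-Lipschitz,
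$$|u_\varepsilon-u_0|\le|\delta\Pi(\varepsilon)|+|p_\varepsilon-p_0|/N,$$
which gives (i) and (ii). Assertion (iii) follows from (i), because $G$ is Lipschitz near $u_0$ in $L^s$ and the $u_\varepsilon$ are uniformly bounded. ∎

## 4. Example: the logarithmic barrier

We finish by recovering the general rates given in [2] for $\ell=-\log$.

**Corollary 9.** *In the setting of Theorem 7 with $\ell=-\log$,*

$$
\|u_\varepsilon-u_0\|_\infty+\|\xi_\varepsilon-\xi_0\|_{2,s}=O(\sqrt\varepsilon),\qquad |J_0(u_\varepsilon)-J_0(u_0)|=O(\varepsilon).
$$

*Proof.* Here $\Pi_\varepsilon(t)=\frac12\big(t+\sqrt{t^2+4\varepsilon/N}\big)$. Hence $0\le\delta\Pi(\varepsilon)\le\sqrt{\varepsilon/N}$, and Corollary 8 gives the first estimate.

The equation $u_\varepsilon=T_\varepsilon u_\varepsilon$ reads $Nu_\varepsilon+p_\varepsilon=\varepsilon/u_\varepsilon$. The function $J_0$ is $C^2$ on $L^\infty$, with second derivative bounded near $u_0$. Taylor's formula at $u_\varepsilon$ therefore yields

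$$
0\le J_0(u_\varepsilon)-J_0(u_0)=\varepsilon\int_\Omega\frac{u_\varepsilon-u_0}{u_\varepsilon}+O(\|u_\varepsilon-u_0\|_\infty^2)\le\varepsilon\operatorname{mes}(\Omega)+O(\varepsilon).\qquad∎
$$
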